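# The Worst-Case Price of (Local) Differential Privacy in Heavy-tailed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much privacy can cost in a stochastic bandit problem whose rewards have only a bounded $(1+v)$-th moment, $v\in(0,1]$, and whose means lie in an *arbitrary* known class. We determine the answer up to constants in both standard privacy models, for $T^{-1/2}\le\epsilon\le1$. Under central $\epsilon$-differential privacy, the largest possible ratio of private to non-private minimax regret over $T$ rounds is $\Theta(\log T/\epsilon)$. Under local privacy it is $\Theta(\sqrt T/\epsilon)$. The upper bounds come from efficient transformations that privatize any algorithm without inspecting it. The lower bounds hold against all private algorithms. We also show that, up to a factor $\mathrm{polylog}(T)/\epsilon^2$, local privacy is never harder than replacing $v$ by $v/(2+v)$. Finally, every heavy-tailed bandit problem is equivalent, up to logarithms, to a noise-free game in which the learner pays for precision.

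## 1 INTRODUCTION

Bandit algorithms learn from purchases, bids and medical outcomes. These data are sensitive, and they are often heavy-tailed. Tao, Wu, Zhao and Wang (2022) began the study of the two difficulties together. For $K$ unrelated arms, they found that central differential privacy (DP) acts as if the number of samples were multiplied by $\epsilon$.

Many bandit problems, however, have structure. The mean reward may be linear, sparse, low-rank, smooth or concave. Good algorithms for such problems may pull each arm only once, and they rely on the feedback being unbiased. Privacy requires clipping, and clipping a heavy tail creates bias. Moreover, for most classes even the non-private minimax regret is unknown, so comparing rates class by class cannot settle the following question.

*Is the rule found by Tao et al. special to unrelated arms, or does it govern every heavy-tailed bandit problem?*

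We show that it bounds the cost of central privacy in every problem up to one logarithm, and that this logarithm cannot be removed. We also answer the corresponding question for local differential privacy (LDP).

**Table 1.** $R_T$, $R_T^{\rm DP}$ and $R_T^{\rm LDP}$ are the minimax regrets of one class. Here $T$ is large, $T^{-1/2}\le\epsilon\le1$, and the constants depend only on $v$.

| Model | For every class | For some class |
|---|---|---|
| $\epsilon$-DP | $R_T^{\rm DP}\le C\frac{\log T}{\epsilon}R_T$ (Theorem 2) | $R_T^{\rm DP}\ge c\frac{\log T}{\epsilon}R_T>0$ (Theorem 4) |
| $\epsilon$-LDP | $R_T^{\rm LDP}\le C\frac{\sqrt T}{\epsilon}R_T$ (Theorem 5) | $R_T^{\rm LDP}\ge c\frac{\sqrt T}{\epsilon}R_T>0$ (Theorem 6) |

The paper has three parts.

- Section 4 treats the central model. We privately generate synthetic rewards and feed them to an arbitrary algorithm. Every event in its run is at most twice as likely as on a valid instance with exactly the same means. A variant needs no knowledge of the moments. We then construct a class on which every private algorithm pays the full factor $\log T/\epsilon$.
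- Section 5 treats the local model. One transformation attains the optimal worst-case ratio. A second has only polylogarithmic overhead in $T$, provided that the original algorithm tolerates heavier tails.
- Section 6 shows that heavy-tailed noise can be replaced by deterministic errors. This explains why such general results are possible.

Complete proofs are in the appendices.

## 2 RELATED WORK

Bubeck, Cesa-Bianchi and Lugosi (2013) established the basic rates for heavy-tailed bandits. Tao et al. (2022) and Wu et al. (2023) studied the private $K$-armed problem. Zhou and Zhang (2024) found a flaw in the local upper bound of Tao et al. and obtained the correct $K$-armed rate. Azize et al. (2025) found the exact asymptotic constant for private Bernoulli bandits. All of these results concern unrelated arms.

Agarwal and Singh (2017) and Asi, Raman and Talwar (2025) privatize bandit algorithms in a black-box way by adding Laplace noise to losses or to their batch averages. This requires bounded losses. Chen and Rakhlin (2025) treat general classes under LDP through a decision-estimation coefficient. Their upper and lower bounds are separated by a term involving the logarithm of the size of the class. We know of no earlier sharp comparison of private and non-private regret over all heavy-tailed classes.

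We borrow several ideas.

- Removing bias by a randomized telescoping sum is due to McLeish (2011) and Rhee and Glynn (2015). Ghazi et al. (2024) use it in private optimization, and Paing and Jacot (2026) apply it to oracles whose cost grows with accuracy. Kamath et al. (2023) show that bias is unavoidable for pure DP mean estimation at a fixed sample size.
- Choosing a clipping level by a private quantile is standard; see Andrew et al. (2021).
- Our central lower bound uses the group-privacy coupling of Karwa and Vadhan (2018). Its arms that verify a proposed solution are inspired by the cheat sheets of Aaronson, Ben-David and Kothari (2016). Its task of producing a weakly correlated vector resembles one used by Ben-David and Blais (2020).

## 3 PRELIMINARIES

### 3.1 Structured Bandits with Heavy-tailed Rewards

Fix $v\in(0,1]$, and put $p=1+v$ and $q=p/v\ge2$. Constants $c,C$, and those hidden by $O(\cdot)$ and $\Omega(\cdot)$, depend only on $v$. We write $[x]_b$ for $x$ clipped to $[-b,b]$.

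A *class* $\mathcal F$ is any set of measurable functions from a Borel space of arms to $[-\frac12,\frac12]$. An *instance* $\nu$ measurably assigns to each arm $a$ a reward law $\nu_a$. Its means form some $f\in\mathcal F$, and
$$\mathbb E_{X\sim\nu_a}|X|^p\le1\qquad\text{for every }a.$$
Rewards with $p$-th moment at most $u$ meet both normalizations after division by $2u^{1/p}$. Each pull of $a$ yields a fresh draw from $\nu_a$.

With $\Delta_a=\sup f-f(a)$, the regret of an algorithm $\mathcal A$ and the minimax regret are
$$\mathcal R_T(\mathcal A,\nu)=\mathbb E\sum_{t\le T}\Delta_{a_t},\qquad R_T(\mathcal F)=\inf_{\mathcal A}\sup_\nu\mathcal R_T(\mathcal A,\nu).$$
The latter is non-decreasing in $T$. We write $R_T(\mathcal F;v')$ when the moment order is $1+v'$.

### 3.2 Differential Privacy

**Definition 1.** An algorithm is *$\epsilon$-DP* if changing one entry of the reward stream $(x_1,\dots,x_T)$ changes the probability of any set of arm sequences by at most a factor $e^\epsilon$.

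**Definition 2.** A channel $Q$ is *$\epsilon$-LDP* if $Q(O\mid x)\le e^\epsilon Q(O\mid x')$ for all $x,x',O$. An $\epsilon$-LDP algorithm chooses an arm and such a channel in each round. It sees only the output of the channel applied to the reward.

Restricting the infimum to these algorithms defines $R_T^{\rm DP}$ and $R_T^{\rm LDP}$. Throughout, $\epsilon\le1$. We take $1/\epsilon$ to be an integer; rounding it up for upper bounds and down for lower bounds affects only constants. The letter $Z$ denotes a fresh variable with density $e^{-|z|}/2$.

### 3.3 Simulating an Algorithm

A *sampler* pulls a given arm a random number of times and returns a number $Y$.

**Definition 3.** A sampler is *$(\alpha,\rho,M,L)$-faithful* if the following hold on every arm $a$ of every instance.

1. It uses at most $L$ pulls in expectation.
2. For some $w\in\mathbb R$, the mixture $(1-\rho)\,\mathrm{Law}(Y)+\rho\,\delta_w$ has mean $f(a)$ and $\alpha$-th absolute moment at most $M$.

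The number $w$ may depend on $\nu_a$ and is never computed. It accounts for the remaining bias as a rare outlier that happened not to occur.

> **Algorithm 1: Simulation**
>
> Input: an $n$-round algorithm $\mathcal A$, a sampler, an integer $r$.
>
> Repeat until round $T$ ends:
> 1. Receive an arm $a$ from $\mathcal A$.
> 2. Run the sampler $r$ times on $a$, and give the average of the outputs to $\mathcal A$.
> 3. If step 2 used fewer than $\lceil T/n\rceil$ pulls, pull $a$ until that number is reached. Discard these rewards.

**Lemma 1.** Suppose the sampler is $(\alpha,\rho,M,L)$-faithful with $\alpha\in(1,2]$. Let $r=\lceil(32M)^{1/(\alpha-1)}\rceil$ and suppose $\rho\le1/(2rn)$. For every instance $\nu$ there is a $\nu^*$, with the same means and with $\alpha$-th moments at most $1$, such that:

(a) every event in the run of $\mathcal A$ is at most twice as likely inside Algorithm 1 on $\nu$ as when $\mathcal A$ runs directly on $\nu^*$;

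(b) the regret of Algorithm 1 on $\nu$ is at most $2(rL+\lceil T/n\rceil)\,\mathcal R_n(\mathcal A,\nu^*)$.

By (a), guarantees for estimation and best-arm identification transfer as well.

## 4 DP HEAVY-TAILED BANDITS

The obvious sampler clips at a fixed level $b$, averages $b/\epsilon$ rewards and adds Laplace noise. An outlier of probability $1/n$ can only explain a bias of order $n^{-1/q}$. This forces $b\approx n^{1/p}$, so the overhead is polynomial.

Instead, we visit the part of the tail that has probability $2^{-j}$ only with probability about $2^{-j}$, and then spend about $2^j/\epsilon$ pulls on it. To avoid further logarithms, we locate that part of the tail privately. Fix an integer $J\ge1$ and the ladder
$$b_{j,k}=(2^{j+k}/J)^{1/p},\qquad 1\le j\le J,\quad k\ge1.\tag{1}$$

> **Algorithm 2: Threshold$(j)$**
>
> For $k=1,2,\dots$:
> 1. Pull the arm $k2^j/\epsilon$ times. Let $H$ count the rewards with $|x|>b_{j,k}$.
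> 2. If $\epsilon H+Z\le6k$, return $b_{j,k}$.

> **Algorithm 3: DP Sampler**
>
> 1. Draw $j\in\{1,\dots,J\}$ with probability $2^{-j}/(1-2^{-J})$.
> 2. Set $B\gets$ Threshold$(j)$ and $B'\gets$ Threshold$(j-1)$. Threshold$(0)$ returns $0$ without pulling.
> 3. Draw $2^j/\epsilon$ fresh rewards $x_i$ and return
> $$Y=\epsilon\sum_i\big([x_i]_B-[x_i]_{B'}\big)+2|B-B'|\,Z.$$

**Theorem 1.** Algorithm 1 with this sampler is $\epsilon$-DP, for every $\mathcal A$ and every ladder.

**Lemma 2.** With ladder (1), Algorithm 3 is $(p,\,2^{-J},\,C,\,60J/\epsilon)$-faithful.

The important point is that the moment bound does not grow with $J$. Each scale is charged to its own share of $\mathbb E|X|^p$.

**Theorem 2 (DP Upper Bound).** Let $\Lambda=\log(2+\epsilon T)/\epsilon$. For every class $\mathcal F$ and every $T$,
$$R_T^{\rm DP}(\mathcal F)\le C\Lambda\,R_{\lceil T/\Lambda\rceil}(\mathcal F).$$

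**Remark 1.** For $T\ge\Lambda$, a non-private bound $An^\gamma$ becomes $O(A\Lambda^{1-\gamma}T^\gamma)$. The $K$-armed bound $O(K^{1/q}n^{1/p})$ of Wei and Srivastava (2021) gives $O((K\log T/\epsilon)^{1/q}T^{1/p})$, which is the instance-independent bound of Tao et al. The linear bound $\tilde O(d^{1/2+1/q}n^{1/p})$ of Tajdini, Scarlett and Jamieson (2025) gives $\tilde O(\sqrt d\,(d/\epsilon)^{1/q}T^{1/p})$. Any future non-private bound transfers in the same way.

Tao et al. ask whether algorithms that know neither $u$ nor $v$ can be made private. Examples are those of Ashutosh et al. (2021) and Genalti and Metelli (2026). With a different ladder, all of them can, at polylogarithmic cost.

**Theorem 3 (Unknown Moments).** Given only $T$, $\epsilon$, a number $\sigma>0$ and an algorithm $\mathcal A$, one can construct an $\epsilon$-DP algorithm $\mathcal A'$ with the following property. Let $\nu$ be any reward laws with $m=\sup_a\mathbb E_{\nu_a}|X|<\infty$. Then some $\nu^*$ with the same means satisfies
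$$\mathbb E_{\nu_a^*}|X|^\alpha\le C\big(\sigma^\alpha+\mathbb E_{\nu_a}|X|^\alpha\big)\quad\text{for all arms }a\text{ and all }\alpha\in(1,2],$$
$$\mathcal R_T(\mathcal A',\nu)\le\frac C\epsilon\log^3\!\big(2T+Tm/\sigma\big)\,\mathcal R_T(\mathcal A,\nu^*).$$
Here $C$ is an absolute constant.

The logarithm in Theorem 2 counts the scales that the sampler visits, so it might seem to be an artifact of the method. It is in fact necessary.

**Theorem 4 (DP Lower Bound).** Let $T\ge T_0(v)$ and $T^{-1/2}\le\epsilon\le1$. There is a finite class $\mathcal F$ on finitely many arms with
$$R_T(\mathcal F)\le C\frac{\epsilon T}{\log T}\qquad\text{and}\qquad R_T^{\rm DP}(\mathcal F)\ge\frac T8.$$

Here is the idea. There are $n$ *probe* arms. About half have mean zero. The others have mean of order $\pm2^{-j/q}$, where the scale $j$ is hidden among $J\asymp\log n$ values. There is also a *guess* arm for each suitably bounded vector in $\mathbb Z^n$. It pays well if the vector correlates with the hidden signs at every scale.

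Without privacy, the vector formed by one reward from each probe is a good guess. In the hard instance, however, a probe of scale $j$ reveals its sign only through outliers of probability $2^{-j}$. A private learner needs $2^j/\epsilon$ pulls before it can react to them. It must spend this much on a $2^{-j}$ fraction of the probes, and it cannot tell beforehand which probes have scale $j$. Each of the $J$ scales therefore costs $n/\epsilon$ pulls.

## 5 LDP HEAVY-TAILED BANDITS

In the local model every reward is perturbed, so resolving a tail of probability $2^{-j}$ takes $4^j/\epsilon^2$ pulls. Fixed thresholds now suffice. Put $b_0=0$ and $b_j=2^{j/p}$.

> **Algorithm 4: LDP Sampler**
>
> Input: positive weights $\pi_1,\dots,\pi_J$ with sum at most $1/2$, and $\rho\in(0,1/2]$.
> 1. Draw $j$ with probability $\pi_j/(1-\rho)$. With the remaining probability, return $0$.
> 2. Pull the arm $4^j/\epsilon^2$ times. A reward $x$ is reported as $[x]_{b_j}-[x]_{b_{j-1}}+2b_jZ/\epsilon$.
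> 3. Let $D_j$ be the average report. Return $D_j/\pi_j$.

**Theorem 5 (LDP Upper Bounds).** Algorithm 1 with this sampler is $\epsilon$-LDP. For every class $\mathcal F$, suitable weights give both of the following.

(a) If $T\ge\epsilon^{-2}$, then
$$R_T^{\rm LDP}(\mathcal F)\le C\frac{\sqrt T}{\epsilon}\,R_{\lceil\epsilon\sqrt T\rceil}(\mathcal F).$$

(b) With $\Lambda=\log^{2q}(2+T)/\epsilon^2$,
$$R_T^{\rm LDP}(\mathcal F)\le C\Lambda\,R_{\lceil T/\Lambda\rceil}\Big(\mathcal F;\frac v{2+v}\Big).$$

**Theorem 6 (LDP Lower Bound).** For $T\ge\epsilon^{-2}$, there is a class on two arms with
$$R_T^{\rm LDP}(\mathcal F)\ge c\,T(\epsilon^2T)^{-1/(2q)}\qquad\text{and}\qquad R_T^{\rm LDP}(\mathcal F)\ge c\frac{\sqrt T}{\epsilon}R_T(\mathcal F).$$

The first inequality is the two-armed rate of Zhou and Zhang (2024). The second shows that Theorem 5(a) gives the optimal ratio.

**Remark 2.** Replacing $v$ by $v/(2+v)$ doubles $q$. Theorem 5(b) therefore gives $\tilde O\big(T(K/(\epsilon^2T))^{1/(2q)}\big)$ for $K$ arms, recovering the rate of Zhou and Zhang. For linear bandits it gives $\tilde O\big(\sqrt d\,T(d/(\epsilon^2T))^{1/(2q)}\big)$.

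**Remark 3.** The factors $\log T$ and $\sqrt T$ are both caused by the tails. On instances with rewards in $[-1,1]$, a Laplace-perturbed average is already unbiased. On those instances Lemma 1 gives regret $O(R_T/\epsilon)$ centrally and $O(R_T/\epsilon^2)$ locally.

## 6 A NOISE-FREE EQUIVALENT

In this section the set of arms is countable. Consider the following *precision game*. An adversary fixes $f\in\mathcal F$ and a table $g$ with
$$|g(a,j)-f(a)|\le2^{-j/q}\qquad\text{for all arms }a\text{ and integers }j\ge1.$$
The learner, who may randomize, repeatedly chooses a pair $(a,j)$, plays $a$ for $2^j$ rounds, and is told $g(a,j)$. Play stops after $T$ rounds. Let $P_T(\mathcal F)$ be the minimax regret of this game.

**Theorem 7.** For every class $\mathcal F$,
$$\frac{c\,P_T(\mathcal F)}{\log^q(2+T)}\le R_T(\mathcal F)\le C\log(2+T)\,P_T(\mathcal F)+1.$$

Thus, up to logarithms, an optimal heavy-tailed learner needs nothing from the data except estimates of individual means, at precisions of its choosing. The price of privacy for a whole class is then controlled by the price of privately estimating one number.

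## 7 CONCLUSIONS

Over all structured heavy-tailed bandit problems, the worst-case price of privacy is $\Theta(\log T/\epsilon)$ in the central model and $\Theta(\sqrt T/\epsilon)$ in the local model. Neither order depends on the moment exponent.

Several questions remain. Individual classes can be cheaper than the worst case. The class in Theorem 4 is purpose-built, and we do not know whether a convex class can force the logarithm. That theorem also uses pure DP. Finally, our samplers repeat pulls, so they do not cover problems in which the environment supplies contexts.

## A TECHNICAL LEMMAS

We use the following standard facts.

- **(F1)** If $\mathbb E|X|^p\le1$, then $|\mathbb EX-\mathbb E[X]_b|\le b^{-v}$, $\mathbb E([X]_b^2)\le b^{1-v}$ and $\mathbb P(|X|>b)\le b^{-p}$.
- **(F2)** (von Bahr and Esseen, 1965.) Independent centered variables satisfy $\mathbb E|\sum V_i|^\alpha\le2\sum\mathbb E|V_i|^\alpha$ for $\alpha\in[1,2]$.
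- **(F3)** (Azuma–Hoeffding.) Let $V_1,\dots,V_n\in[-b,b]$ be adapted. Their sum exceeds the sum of their conditional means by $t$ with probability at most $e^{-t^2/(2nb^2)}$.
- **(F4)** (Chernoff.) Suppose each of $h$ indicators has conditional probability at most $\pi$ given the earlier ones. Their sum exceeds $2h\pi$ with probability at most $e^{-h\pi/3}$.
- **(F5)** (Duchi, Jordan and Wainwright, 2018, Theorem 1.) An $\epsilon$-LDP channel satisfies $\mathrm{KL}(QP\|QP')\le4(e^\epsilon-1)^2\,\mathrm{TV}(P,P')^2$.
- **(F6)** (Bretagnolle–Huber.) $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.

**Proof of Lemma 1.** Let $\nu'_a$ be the law of the average of $r$ outputs of the sampler. Let $\nu_a^*$ be the law of the average $\bar Y$ of $r$ independent draws from the mixture in Definition 3.

Each draw from the mixture has mean $f(a)$ and central $\alpha$-th moment at most $2^\alpha M\le4M$. By (F2),
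$$\mathbb E|\bar Y-f(a)|^\alpha\le8Mr^{1-\alpha}\le\tfrac14\le2^{-\alpha}.$$
Hence $\|\bar Y\|_\alpha\le|f(a)|+\frac12\le1$.

For the analysis, let the simulation continue past round $T$ until $\mathcal A$ has received all $n$ answers. Given the past, the answer to a request for $a$ has law $\nu'_a$. As measures, $\nu^*_a\ge(1-\rho)^r\nu'_a$. Over $n$ answers, the law of the run on $\nu^*$ is therefore at least $(1-\rho)^{rn}\ge\frac12$ times its law on $\nu'$. This proves (a).

Because of the padding, the $n$ answers cover all $T$ rounds. Given the past and the requested arm, an answer uses at most $rL+\lceil T/n\rceil$ pulls in expectation. The regret is thus at most this number times the expected sum of the gaps of the requested arms. That sum is non-negative, so (a) gives (b). ∎

**Lemma 3.** Suppose that for each $j\le J$, a procedure using $c_j$ pulls of $a$ returns $D_j$, where
$$\mathbb ED_j^2\le16\cdot2^{-2j/q},\qquad\Big|f(a)-\sum_{j\le J}\mathbb ED_j\Big|\le2^{-J/q}.$$
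Let $\sum_j\pi_j\le\frac12$ and $\rho\le\frac12$. Consider the sampler that returns $D_j/\pi_j$ with probability $\pi_j/(1-\rho)$, and $0$ otherwise. For every $\alpha\in(1,2]$ it is $(\alpha,\rho,M,L)$-faithful, with
$$M=16\sum_j\pi_j^{1-\alpha}2^{-j\alpha/q}+\rho^{1-\alpha}2^{-J\alpha/q},\qquad L=2\sum_j\pi_jc_j.$$

*Proof.* Take $w=(f(a)-\sum_j\mathbb ED_j)/\rho$. The mixture gives weight $\pi_j$ to the law of $D_j/\pi_j$, weight $\rho$ to $w$, and the rest to $0$. Its mean is $f(a)$. Its moment is $\sum_j\pi_j^{1-\alpha}\mathbb E|D_j|^\alpha+\rho|w|^\alpha\le M$. Level $j$ is used with probability at most $2\pi_j$. ∎

## B OMITTED PROOFS FOR SECTION 4

### B.1 Upper Bounds

**Proof of Theorem 1.** Fix all random coins other than the Laplace variables. The rounds split into consecutive blocks. The arm, length and statistic of a block are determined by the values released in earlier blocks.

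A completed sampling block releases either $\epsilon H+Z$ or $Y$. Changing one reward moves the underlying statistic by at most $\epsilon$ or $2\epsilon|B-B'|$, respectively. In both cases this is $\epsilon$ times the noise scale. If $B=B'$, then $Y=0$. Padding blocks and an unfinished last block release nothing.

Take two streams that differ in one round. The releases before the block containing that round have the same law. The conditional laws of that block's release are within a factor $e^\epsilon$. All later releases have the same conditional laws. The arm sequence is a function of the coins and the releases. ∎

Now fix an arm with reward $X$ and mean $\mu$. Define
$$G(b)=\mathbb P(|X|>b),\qquad Q(t)=\inf\{b\ge0:G(b)\le t\},\qquad Q_j=Q(2^{-j}).$$
The function $Q$ is non-increasing and $\int_0^1Q^p=\mathbb E|X|^p$. Hence
$$\sum_{j\ge1}2^{-j}Q_j^p\le2\,\mathbb E|X|^p.\tag{2}$$

**Lemma 4.** Take any ladder that increases to infinity in $k$. Let Threshold$(j)$ stop at step $\kappa_j$ with output $B_j$. Let $k_j$ be the least $k$ with $G(b_{j,k})\le2^{-j}$. Then, for an absolute constant $C$,
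$$\mathbb P(\kappa_j\ge k_j+i)\le4^{-i}\ \ (i\ge0),\qquad\mathbb E2^{\kappa_j}\le2^{k_j+1},\qquad\mathbb E\big(2^jG(B_j)\big)^2\le C.$$

*Proof.* At step $k$ put $\beta=2^jG(b_{j,k})$, so that $H$ is binomial with mean $k\beta/\epsilon$. We have $\mathbb Ee^{\pm Z/2}=4/3$, $e^{\epsilon/2}-1\le\epsilon$ and $1-e^{-\epsilon/2}\ge\epsilon/3$. Markov's inequality gives
$$\mathbb P(\epsilon H+Z>6k)\le\tfrac43e^{k\beta-3k},\qquad\mathbb P(\epsilon H+Z\le6k)\le\tfrac43e^{3k-k\beta/3}.$$
For $k\ge k_j$ we have $\beta\le1$, so the first bound is below $1/4$. This proves the first claim, and the second follows by summation.

For $\beta\ge18$ the second bound is at most $\frac43e^{-k\beta/6}$. Thus, for $t\ge18$,
$$\mathbb P\big(2^jG(B_j)\ge t\big)\le\tfrac43\sum_{k\ge1}e^{-kt/6}\le2e^{-t/6}.$$
This proves the third claim. ∎

**Lemma 5.** For any such ladder, Algorithm 3 uses at most $\frac5\epsilon\sum_{j\le J}\mathbb E\min\{\kappa_j^2,2^{\kappa_j}\}$ pulls in expectation. Moreover, some mixture $(1-2^{-J})\mathrm{Law}(Y)+2^{-J}\delta_w$ has mean $\mu$ and, for every $p\in(1,2]$, has $p$-th absolute moment at most
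$$C\Big(\mathbb E|X|^p+\sum_{j\le J}2^{-j}\,\mathbb EB_j^p\Big),$$
where $C$ is absolute.

*Proof.* **Cost.** Threshold$(j)$ uses $(2^j/\epsilon)\,\kappa_j(\kappa_j+1)/2$ pulls. We have $1\le k(k+1)/2\le\min\{k^2,2^k\}$, and level $j$ is drawn with probability at most $2\cdot2^{-j}$. Adding the two threshold calls and the final batch gives the bound.

**Mean.** Put $\mu_j=\mathbb E[X]_{B_j}$, with $X$ independent of $B_j$, and put $B_0=\mu_0=0$. Level $j$ has weight $2^{-j}$ in the mixture, and $\mathbb E[Y\mid j]=2^j(\mu_j-\mu_{j-1})$. Taking $w=2^J(\mu-\mu_J)$ makes the mean telescope to $\mu$.

**Moment.** By Hölder's inequality and Lemma 4,
$$|\mu-\mu_J|\le\mathbb E\big[|X|\,\mathbb I_{|X|>B_J}\big]\le\|X\|_p\,(C2^{-J})^{1/q}.$$
Hence $2^{-J}|w|^p\le C\,\mathbb E|X|^p$.

At level $j$, let $H$ count the rewards in the final batch with $|x|>\min(B,B')$. Then
$$|Y|\le\max(B,B')\,(\epsilon H+2|Z|).$$
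Given $B$ and $B'$, the variable $\epsilon H$ has mean $\beta=2^jG(\min(B,B'))$ and variance at most $\beta$. Using $t^p\le1+t^2$, we obtain
$$\mathbb E\big[|Y|^p\mid j,B,B'\big]\le C\max(B,B')^p(1+\beta^2)\le CB^p\big(1+4^jG(B')^2\big)+CB'^p\big(1+4^jG(B)^2\big).$$
The thresholds $B$ and $B'$ are independent. Lemma 4, together with $G\le1$ when $j=1$, therefore gives
$$\mathbb E[|Y|^p\mid j]\le C(\mathbb EB_j^p+\mathbb EB_{j-1}^p).$$
Sum over $j$ with weights $2^{-j}$. ∎

**Proof of Lemma 2.** Either $k_j=1$ or $b_{j,k_j-1}\le Q_j$. For ladder (1), this gives $2^{k_j}\le2+2J2^{-j}Q_j^p$. Lemma 4 and (2) then yield
$$\sum_{j\le J}\mathbb E2^{\kappa_j}\le12J,\qquad\sum_{j\le J}2^{-j}\,\mathbb EB_j^p=\frac1J\sum_{j\le J}\mathbb E2^{\kappa_j}\le12.$$
Apply Lemma 5. ∎

**Proof of Theorem 2.** The moment bound in Lemma 2 does not depend on $J$, so $r$ in Lemma 1 is a constant. Take $n=\lceil T/\Lambda\rceil$ and $J=\lceil\log_2(2rn)\rceil=O(\log(2+\epsilon T))$. Then $rL+\lceil T/n\rceil=O(\Lambda)$. Since $\nu^*$ is an instance of $\mathcal F$, the result follows from Theorem 1 and Lemma 1(b) by taking the infimum over $\mathcal A$. ∎

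**Proof of Theorem 3.** Use the ladder $b_{j,k}=\sigma2^{k/2}$, with $n=T$, $r=1$ and $J=\lceil\log_2(2T)\rceil$. Let $\nu_a^*$ be the mixture of Lemma 5.

We have $b_{j,k_j}\le\sqrt2\max(\sigma,Q_j)$. By Jensen's inequality and Lemma 4,
$$\mathbb EB_j^\alpha\le\sigma^\alpha(\mathbb E2^{\kappa_j})^{\alpha/2}\le4(\sigma^\alpha+Q_j^\alpha).$$
Lemma 5 and (2), with $\alpha$ in place of $p$, give the moment bounds.

Markov's inequality gives $Q_j\le2^jm$, so $k_j=O(J+\log(1+m/\sigma))$. Lemma 4 gives $\mathbb E\kappa_j^2=O(k_j^2)$. One answer therefore costs $O(\epsilon^{-1}\log^3(2T+Tm/\sigma))$ pulls in expectation. Since $(1-2^{-J})^T\ge\frac12$, the last two paragraphs of the proof of Lemma 1 give the regret bound. Privacy follows from Theorem 1. ∎

### B.2 Proof of Theorem 4

**The class.** Set
$$\gamma=2^{-12q},\qquad n=\Big\lceil\frac{400\,\epsilon T}{\gamma\log_2T}\Big\rceil,\qquad J=\Big\lfloor\frac{\log_2n}{16}\Big\rfloor,\qquad b=\lceil n^{1/8}\rceil,$$
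$$\eta_j=\tfrac14\,2^{-j/q},\qquad\theta_j=\frac{\eta_jn}{8J}\qquad(1\le j\le J).$$
For large $T$ we have $T^{1/3}\le n\le T$ and $J\ge(\log_2T)/50$. Hence
$$8\epsilon T\le\gamma nJ.\tag{3}$$
Also $\theta_j\ge n^{31/32}/(32J)$, so $n^{7/8}\le\theta_j/2$ for all $j$.

The arms are the probes $i\in\{1,\dots,n\}$ and the guesses $s\in\mathbb Z^n$ with $\|s\|_\infty\le b$ and $\|s\|_p^p\le5n$. For $z\in\{0,\pm1,\dots,\pm J\}^n$, put
$$S_j=\{i:|z_i|=j\},\qquad\xi_{ij}=\operatorname{sgn}(z_i)\,\mathbb I_{i\in S_j},\qquad U_j(s)=\sum_is_i\xi_{ij}.$$
Call a guess $s$ *good* if $U_j(s)\ge\theta_j$ for every $j$.

Define $f_z(i)=\sum_j\eta_j\xi_{ij}$ on probes. Put $f_z(s)=\frac12$ on good guesses and $f_z(s)=0$ on the others. Call $z$ *regular* if $|S_j|\ge n/(4J)$ for all $j$, and let $\mathcal F=\{f_z:z\text{ regular}\}$.

**Step 1: non-private regret.** Pull every probe once. Let $s_i$ be an unbiased random rounding of $[x_i]_b$ to an adjacent integer.

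We have $\mathbb E|s_i|^p\le4$ and $|s_i|^p\le b^2$. By (F3), $s$ is a valid guess except with probability $e^{-\Omega(\sqrt n)}$.

By (F1), $|\mathbb Es_i-f_z(i)|\le n^{-v/8}$. This is at most $\eta_J/4$ for large $n$, because $\eta_J\ge\frac14n^{-v/16}$. Regularity then gives $\mathbb EU_j(s)\ge\frac32\theta_j$. By (F3) with $t=n^{7/8}$, we have $U_j(s)\ge\theta_j$ except with probability $e^{-\Omega(\sqrt n)}$.

Playing $s$ in all remaining rounds, when it is valid, gives
$$R_T(\mathcal F)\le n+T(J+1)e^{-\Omega(\sqrt n)}\le2n.$$
This proves the first claim. It also shows that every regular $z$ has a good guess. Every arm other than a good guess therefore has gap at least $1/4$.

**Step 2: the hard instances.** Draw the $z_i$ independently. The value $0$ has probability $1/2$, and every other value has probability $1/(4J)$. By (F3), $z$ is regular with probability $1-o(1)$.

A probe in $S_j$ pays $\frac14\operatorname{sgn}(z_i)2^{j/p}$ with probability $2^{-j}$, and pays $0$ otherwise. A probe with $z_i=0$ always pays $0$. Guesses pay their means deterministically. These laws have means $f_z$ and satisfy the moment bound.

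In the *muted* environment, the probes are unchanged and all guesses pay $0$. The two environments agree until a good guess is pulled. Fix an $\epsilon$-DP algorithm. We will show that in the muted environment it pulls a good guess with probability $o(1)$. Then, for some regular $z$, it pulls no good guess in the true environment with probability at least $1/2$, and its regret is at least $T/8$.

All probabilities below refer to the muted environment.

**Step 3: what the arm sequence reveals.** Let $\mathbf a$ be a sequence of at most $T$ arms, in which probe $i$ occurs $N_i$ times. Put $y_{ij}=\epsilon N_i2^{-j}$. We claim that if $y_{ij}\le1$, then
$$\mathbb P(i\in S_j\mid\mathbf a,z_{-i})\le\frac8J,\qquad\big|\mathbb E[\xi_{ij}\mid\mathbf a,z_{-i}]\big|\le\frac{4y_{ij}}J.\tag{4}$$
Here conditioning on $\mathbf a$ means that the run begins with $\mathbf a$.

Let $\mathcal M(\mathbf a\mid x)$ be the probability of this event on the fixed reward stream $x$. Then
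$$\mathbb P(\mathbf a\mid z)=\mathbb E\,\mathcal M(\mathbf a\mid x),$$
where the $x_t$ are drawn independently from the reward laws of the arms listed in $\mathbf a$.

Suppose $z_i=\pm j$. The number $H$ of non-zero rewards of probe $i$ is $\mathrm{Bin}(N_i,2^{-j})$, and it is independent of the rewards of the other arms. Setting these $H$ rewards to zero produces the stream for $z_i=0$. By privacy, this changes $\mathcal M(\mathbf a\mid x)$ by a factor in $[e^{-\epsilon H},e^{\epsilon H}]$. Since $\mathbb Ee^{\epsilon H}\le e^{2y_{ij}}$ and $\mathbb Ee^{-\epsilon H}\ge e^{-y_{ij}}$, Bayes' rule gives
$$\mathbb P(z_i=\pm j\mid\mathbf a,z_{-i})=\frac{\lambda_\pm}{2J}\,\mathbb P(z_i=0\mid\mathbf a,z_{-i}),\qquad\lambda_\pm\in[e^{-2y_{ij}},e^{2y_{ij}}].$$
Now (4) follows from $e^2<8$ and from $\sinh(2y)\le4y$ on $[0,1]$.

**Step 4: two likely events.** Put $h_j=\lceil\gamma n2^{-j}\rceil$, which is at most $2\gamma n2^{-j}$ for large $n$. Let $\mathcal E_1$ be the event that, for every $j$, at most $16h_j/J$ of the first $h_j$ probes to reach $2^j/\epsilon$ pulls lie in $S_j$.

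Fix $j$. Let $I_k$ indicate that a $k$-th such probe exists and lies in $S_j$. Condition on the arm sequence up to the pull at which this probe $i$ reaches $2^j/\epsilon$ pulls, and on $z_{-i}$. These data determine $I_1,\dots,I_{k-1}$, and at that moment $y_{ij}=1$. So (4) gives $\mathbb P(I_k=1\mid I_1,\dots,I_{k-1})\le8/J$. By (F4) and a union bound over $j$, $\mathbb P(\mathcal E_1)=1-o(1)$.

From now on, $y_{ij}$ refers to the full arm sequence $\mathbf a$. Let $\mathcal E_2$ be the event that, for every $j$ and every guess $s$ that is pulled,
$$\sum_{i:\,y_{ij}<1}s_i\xi_{ij}\le\frac4J\sum_{i:\,y_{ij}<1}|s_i|\,y_{ij}+n^{7/8}.\tag{5}$$
Condition on $\mathbf a$, which fixes the $y_{ij}$ and the pulled guesses. Reveal $z_1,z_2,\dots$ in order. Averaging (4) over the unrevealed coordinates shows that
$$\big|\mathbb E[\xi_{ij}\mid\mathbf a,z_1,\dots,z_{i-1}]\big|\le4y_{ij}/J\qquad\text{whenever }y_{ij}<1.$$
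By (F3) and a union bound, $\mathbb P(\mathcal E_2^c)\le TJe^{-\Omega(\sqrt n)}=o(1)$.

**Step 5: some scale is neglected.** Work on $\mathcal E_1\cap\mathcal E_2$, and fix a pulled guess $s$. For every $w\ge0$, splitting the sum at $2^j=w$ gives $\sum_j2^j\min(1,w2^{-j})^2\le4w$. Therefore
$$\sum_j2^j\sum_i\min(1,y_{ij})^2\le4\epsilon T,\qquad\sum_j\sum_{i\in S_j}|s_i|^p\le5n.$$
In each sum, fewer than $J/2$ indices $j$ contribute more than $2/J$ times the right side. By (3), some $j$ therefore satisfies both
$$\sum_i\min(1,y_{ij})^2\le\gamma n2^{-j},\qquad\sum_{i\in S_j}|s_i|^p\le\frac{10n}J.\tag{6}$$

By (6), at most $h_j$ probes have $y_{ij}\ge1$. By $\mathcal E_1$, at most $32\gamma n2^{-j}/J$ of them lie in $S_j$. Hölder's inequality bounds their contribution to $U_j(s)$ by
$$\Big(\frac{32\gamma n2^{-j}}J\Big)^{1/q}\Big(\frac{10n}J\Big)^{1/p}\le32\,\gamma^{1/q}2^{-j/q}\,\frac nJ.$$

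For the other probes, $y_{ij}^q\le y_{ij}^2$ because $q\ge2$. By (5), (6) and Hölder's inequality, their contribution is at most
$$\frac4J(5n)^{1/p}(\gamma n2^{-j})^{1/q}+n^{7/8}\le20\,\gamma^{1/q}2^{-j/q}\,\frac nJ+\frac{\theta_j}2.$$

Finally, $2^{-j/q}n/J=32\theta_j$ and $\gamma^{1/q}=1/4096$. Hence
$$U_j(s)\le\Big(\frac{52\cdot32}{4096}+\frac12\Big)\theta_j<\theta_j.$$
So no pulled guess is good on $\mathcal E_1\cap\mathcal E_2$. By Step 2, this completes the proof. ∎

## C OMITTED PROOFS FOR SECTION 5

**Proof of Theorem 5.** The difference $[x]_{b_j}-[x]_{b_{j-1}}$ is at most $b_j\mathbb I_{|x|>b_{j-1}}$ in absolute value. Each report is therefore $\epsilon$-LDP, and the algorithm sees only reports.

By (F1), $|\mathbb ED_j|\le2b_j2^{-j}$; for $j=1$ this is immediate. One report has variance at most $9b_j^2/\epsilon^2$. Hence
$$\mathbb ED_j^2\le13\,b_j^24^{-j}=13\cdot2^{-2j/q}.$$
Also $\sum_j\mathbb ED_j=\mathbb E[X]_{b_J}$, which is within $b_J^{-v}=2^{-J/q}$ of $f(a)$. Thus Lemma 3 applies with $c_j=4^j/\epsilon^2$.

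(a) Take $\alpha=p$, $\rho=2^{-J}$ and $\pi_j=2^{-j-3}\,2^{\min(j,J-j)/2}$. The weights sum to less than $1/2$. Since $p/q=v$,
$$M=16\sum_j(2^j\pi_j)^{-v}+1\le C,\qquad L\le\frac C{\epsilon^2}\sum_j2^{(J+j)/2}\le\frac{C2^J}{\epsilon^2}.$$
So $r$ can be taken constant. Put $n=\lceil\epsilon\sqrt T\rceil$ and $J=\lceil\log_2(2rn)\rceil$. Then $rL+\lceil T/n\rceil=O(\sqrt T/\epsilon)$, and Lemma 1(b) gives the claim.

(b) Take $\alpha=1+\frac v{2+v}$. Then $\alpha/q=2(\alpha-1)$ and $1/(\alpha-1)=2q-1$. With $\pi_j=4^{-j}$ and $\rho=4^{-J}$, we get
$$M=16J+1,\qquad L=2J/\epsilon^2,\qquad r=O(J^{2q-1}).$$
Since $r$ is polynomial in $J$, some $J=O(\log(2+T))$ satisfies $4^J\ge2rT$. Then $rL=O(\Lambda)$. Apply Lemma 1(b) with $n=\lceil T/\Lambda\rceil\le T$. ∎

**Proof of Theorem 6.** Put $\lambda=1/(4\epsilon\sqrt T)$, $\eta=\lambda^{1/q}/2$ and $\mathcal F=\{(\eta,-\eta),(-\eta,\eta)\}$.

*Private regret.* Let an arm of mean $\pm\eta$ pay $\pm\eta/\lambda$ with probability $\lambda$, and $0$ otherwise. Its $p$-th moment is $2^{-p}$. The laws of a given arm in the two instances are at total variation distance $\lambda$.

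By (F5) and the chain rule, the KL divergence between the two transcripts is at most $12\epsilon^2\lambda^2T=3/4$. By (F6), in every round the two probabilities of choosing the wrong arm sum to at least $1/5$. Hence
$$R_T^{\rm LDP}(\mathcal F)\ge\eta T/5,$$
which is the first inequality.

*Non-private regret.* Knowing the two means permits bounded regret, as in Bubeck, Perchet and Rigollet (2013). We give the short argument for heavy tails.

Let $b=(2/\eta)^{1/v}$. Put $W_t=[x_t]_b$ if $a_t=1$, and $W_t=-[x_t]_b$ otherwise. Play arm 1 exactly when $\sum_{\tau<t}W_\tau\ge0$.

Suppose arm 1 is optimal; the other case is symmetric. By (F1), conditionally on the past, $W_t$ has mean at least $\eta/2$ and second moment at most $b\eta/2$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
$$\mathbb E\big[e^{-W_t/(2b)}\mid\text{past}\big]\le1-\frac\eta{8b}.$$
Thus $\mathbb P(\sum_{\tau<t}W_\tau\le0)\le(1-\eta/(8b))^{t-1}$. Summing over $t$ gives $R_T(\mathcal F)\le16b$.

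Finally, $\eta/b=2^{-1/v}\eta^q=c\lambda$. The ratio of the two regrets is therefore at least $cT\lambda=c\sqrt T/\epsilon$. ∎

## D OMITTED PROOFS FOR SECTION 6

**Proof of Theorem 7.** *First inequality.* Put $g(a,0)=0$ and $D_j=g(a,j)-g(a,j-1)$. Then $|D_j|\le3\cdot2^{-j/q}$, and $\sum_{j\le J}D_j$ is within $2^{-J/q}$ of $f(a)$. Obtaining $D_j$ in the game takes at most $2^{j+1}$ rounds.

Apply Lemma 3 with $\alpha=p$, $\pi_j=2^{-j-1}$ and $\rho=2^{-J}$. It gives $M=O(J)$ and $L=O(J)$, so $r=O(J^{q-1})$. Choose $J=O(\log(2+T))$ with $2^J\ge2rT$.

Besides faithfulness, the proof of Lemma 1 uses only that runs of the sampler on a given arm are independent and identically distributed. This holds for every fixed table. Take $n=T$ and pad with the query $(a,1)$. We obtain
$$P_T(\mathcal F)\le2(rL+2)R_T(\mathcal F)\le C\log^q(2+T)\,R_T(\mathcal F).$$

*Second inequality.* Fix a strategy for the game, and let $m=\lceil C\log(2+T)\rceil$. Serve a query $(a,j)$ by pulling $a$ exactly $m2^j$ times. With $\tau=2^{-j/q}$, return the average of the rewards clipped at $b=(2/\tau)^{1/v}$. If a query is repeated, make the pulls but return the earlier answer.

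By (F1), the bias is at most $\tau/2$, and each clipped reward has variance at most $b\tau/2$. Since $\tau/b=2^{-1/v}2^{-j}$, Bernstein's inequality shows that an answer has error above $\tau$ with probability at most $2e^{-cm}\le T^{-2}$.

Regard the first answers to all possible queries as drawn independently in advance. Project each onto $[f(a)-\tau,f(a)+\tau]$. This produces a valid random table, independent of the strategy's coins.

There are at most $T$ queries, so except with probability $1/T$ our run coincides with the game on this table, slowed down by a factor $m$. Gaps are at most $1$. Our regret is therefore at most $m$ times the strategy's worst-case regret, plus $1$. Take the infimum over strategies. ∎
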